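# THE EXACT ORDER OF MEAN-SQUARE EFFICIENCY OF BIAS-CORRECTED MAXIMUM LIKELIHOOD IN SMOOTH MODELS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Estimators based on $N$ independent observations are compared by removing their biases and expanding their mean square errors as

$$N^{-1}\{g_1(u)+g_2(u)N^{-1/2}+g_3(u)N^{-1}+\cdots\}.$$

One then minimizes $g_1,g_2,g_3,\ldots$ in turn, at all values of the parameter $u$ simultaneously. This need not be possible indefinitely, because an improvement in one part of the model may have to be paid for in another. We ask at which order the procedure stops, and whether the maximum likelihood estimator (m.l.e.) remains optimal up to that order. Both questions have geometrical answers.

The third-order theory goes back to Rao (1961), Ghosh and Subramanyam (1974) and Efron (1975). Amari (1987, Theorem 3.4) gave it the form

$$g_3=\tfrac12(\Gamma^m)^2+(H^e_M)^2+\tfrac12(H^m_A)^2 \tag{1.1}$$

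for smooth bias-corrected efficient estimators in a curved exponential family, and sketched an extension to general models (Theorem 5.3). Only the last term depends on the estimator, and it vanishes for the m.l.e., which is therefore third-order efficient. Akahira (1996) and Kano (1996) proved, for concentration probabilities, the conjecture of Ghosh (1994) that third-order efficiency implies fourth-order efficiency. The closest work to ours is that of Kano (1997, 1998). He showed that the m.l.e. is fifth-order efficient in a curved exponential family, within the class of Fisher-consistent estimators subjected to a prescribed form of bias correction. More recent geometrical work treats the $N^{-2}$ term of the covariance (Amir and Ghosh, 2026) and pointwise bounds of Bhattacharyya type (Krishnan, 2025).

The present paper treats all orders. We assume a smooth model with positive densities, nonsingular Fisher information, moments of all orders for the log-likelihood derivatives, and a well-concentrated root of the likelihood equation. Smoothly imbedded curved exponential families are included, discrete ones as well. We estimate a smooth real function $f(u)$. The competitors are all measurable estimators with sufficiently small bias, and mean square errors are compared after averaging with an arbitrary fixed weight of the form $\chi^4$, where $\chi$ is smooth with compact support. In this setting we prove the following.

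1. If any estimator of $f$ is $r$-th order efficient, then so is the m.l.e. corrected for bias to all orders.
2. This happens exactly for $r\le4\kappa(f)$. The index $\kappa(f)\in\{1,2,\ldots,\infty\}$ is computed from two curvature tensors of $f$ and of its successive bias corrections. Every value of the index occurs.
3. At order $4\kappa(f)+1$, the largest possible gain over the m.l.e. is determined exactly.

In particular, all the components of $u$ admit fifth-order efficient estimators only when the exponential curvature vanishes. Thus Kano's fifth-order optimality does not extend to the full class of nearly unbiased estimators. Particular functions can do better. We exhibit a normal nonlinear regression model in which four simple functions have highest orders $4$, $8$, $12$ and $\infty$.

Chapter 2 introduces the two curvatures and shows that no further ones are needed. Chapter 3 develops a calculus of stochastic expansions which replaces the Edgeworth expansion. Chapter 4 contains the main theorems and the examples. Several ingredients are classical: covariances with unbiased estimators of zero (Lehmann and Scheffé, 1950), higher derivatives of the likelihood (Bhattacharyya, 1946), integration by parts against a weight (van Trees, 1968), and iterated bias correction (Withers, 1987).

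## 2. GEOMETRICAL STRUCTURE OF A PARAMETRIC FUNCTION

### 2.1 Regularity conditions and exponential connection

Let $M=\{q(x,u)\}$, where $u=(u^a)$ ranges over an open set $U\subset R^m$. Put $\ell=\log q$, $\partial_a=\partial/\partial u^a$, $s_a=\partial_a\ell$ and $\varepsilon=1/N$. The summation convention is used, and $\alpha$ denotes a multi-index. Order symbols are uniform on compact subsets of $U$, and $O(\varepsilon^\infty)$ means $O(\varepsilon^p)$ for every $p$. The following conditions are assumed throughout.

**A1.** The density $q(x,u)$ is positive and $C^\infty$ in $u$. For every compact $C\subset U$, every $\alpha\ne0$ and every $p\ge1$,
$$\sup_{u\in C}E_u\Big[\sup_{u'\in C}|\partial^\alpha\ell(x,u')|^p\Big]<\infty .$$

**A2.** The matrix $g_{ab}=E_u[s_as_b]$ is positive definite.

**A3.** There is a $U$-valued statistic $\hat u$, called the m.l.e., which solves the likelihood equation and satisfies $|\hat u-u|\le N^{-1/4}$ outside an event of probability $O(\varepsilon^\infty)$.

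These conditions hold when $M$ is smoothly imbedded in the interior of the natural parameter space of a minimal exponential family. Indeed, the affine spaces defined by the likelihood equation are transversal to $M$ and fill up a tubular neighborhood of it. There $\hat u$ is a smooth function of the sample mean, so A3 follows from Chernoff's bound.

If $h(x,u)$ is a polynomial in the derivatives of $\ell$, then $\int|\partial_a(hq)|$ is locally bounded by A1. Fubini's theorem along line segments shows that $E_uh$ is continuous and that $\partial_aE_uh=E_u[\partial_ah+hs_a]$. Hence $E_uh$ is smooth.

We use the Hilbert bundle of Amari (1987, Chapter 5). Let $H_u$ be the space of square integrable functions of $x$ with mean zero at $u$, with inner product $\langle y,z\rangle=E_u[yz]$ and norm $|y|$. The tangent space $T_u$ is spanned by the $s_a$, and $y^\perp$ denotes the component of $y$ orthogonal to $T_u$. Indices are raised by $g^{ab}$.

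A *field* is a finite linear combination of the functions $\partial^\alpha\ell-E_u\partial^\alpha\ell$, $\alpha\neq0$, with coefficients smooth in $u$. The tangent and normal parts of a field are fields. The exponential covariant derivative is

$$\nabla_ay=\partial_ay-E_u[\partial_ay]=\partial_ay+\langle y,s_a\rangle . \tag{2.1}$$

The operators $\nabla_a$ commute. The decomposition
$$\nabla_as_b=\Gamma_{ab}^cs_c+H_{ab}$$
into tangent and normal parts defines the exponential connection and the exponential curvature of $M$. Both are symmetric in $a,b$.

### 2.2 Flat functions

For a smooth function $h(u)$, let $X=\operatorname{grad}h=g^{ab}(\partial_bh)s_a$. This is the efficient influence function of $h$. The matrix

$$A_{ab}=\langle\nabla_aX,s_b\rangle=\partial_a\partial_bh-E_u[X(\partial_as_b+s_as_b)] \tag{2.2}$$

is symmetric. We define the *first and second curvatures of $h$* by

$$K_a(h)=(\nabla_aX)^\perp=H_{ab}X^b,\qquad K_{ab}(h)=(\nabla_a\nabla_bX)^\perp . \tag{2.3}$$

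The function $h$ is called *flat* when both vanish identically on $U$. One might expect the higher derivatives of $X$ to give further independent conditions. The symmetry of (2.2) prevents this.

**Theorem 2.1.** *The following are equivalent.*

(i) *$h$ is flat.*

(ii) *All the derivatives $\nabla^\alpha X$ are tangent to $M$.*

(iii) *Every point of some dense open subset of $U$ has a neighborhood on which $h=\phi(\mu_1,\ldots,\mu_l)$. Here $\phi$ is smooth, $\mu_i=E_u[Y_i(x)]$, and the $y_i=Y_i(x)-\mu_i(u)$ are tangent fields.*

**Proof.** Assume (i). Identify a tangent field $Y=Y^as_a$ with $Y^a\partial_a$, so that $[\nabla_Y,\nabla_Z]=\nabla_{[Y,Z]}$. Let
$$\Delta_u=\{Y\in T_u: H_{ab}Y^b=0\text{ for all }a\},$$
the analogue of the relative nullity space of Chern and Kuiper (1952). We work on the dense open set where its dimension is locally constant. There $\Delta$ and its orthogonal complement $\Delta'$ in the tangent bundle are smooth subbundles.

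A tangent field $Y$ lies in $\Delta$ iff all $\nabla_aY$ are tangent, and also iff $\nabla_Y$ maps tangent fields to tangent fields. Thus (i) says that $X$ and the $\nabla_aX$ lie in $\Delta$. We need two more facts.

(a) If $Z\in\Delta'$, then $\nabla_ZX=0$. Indeed, $\nabla_ZX$ is tangent, and $\langle\nabla_ZX,s_a\rangle=\langle\nabla_aX,Z\rangle=0$ by (2.2).

(b) If $Y,Z\in\Delta$, then $\nabla_YZ\in\Delta$. Indeed, $\nabla_YZ$ is tangent, and so is
$$\nabla_a\nabla_YZ=\nabla_Y\nabla_aZ+\nabla_{[\partial_a,Y]}Z.$$

We show by induction on $p$ that $\nabla_{Z_1}\cdots\nabla_{Z_p}X\in\Delta$ for all tangent fields $Z_i$. By additivity we may suppose that each $Z_i$ lies in $\Delta$ or in $\Delta'$. Interchanging adjacent operators changes the expression by one of order $p-1$, which lies in $\Delta$. If some $Z_i$ lies in $\Delta'$, move it to the right and use (a). Otherwise use (b). This proves (ii) on a dense set, and hence everywhere, because $|(\nabla^\alpha X)^\perp|^2$ is continuous.

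Assume (ii). The span of the $\nabla^\alpha X$ at $u$ has lower semicontinuous dimension at most $m$. This dimension is therefore locally constant on a dense open set. There the spans form a smooth subbundle preserved by the commuting operators $\nabla_a$, so it has local frames $y_1,\ldots,y_l$ with $\nabla_ay_i=0$. By (2.1), $y_i=Y_i(x)-\mu_i(u)$ and $\operatorname{grad}\mu_i=y_i$. The $d\mu_i$ are independent and $dh$ lies in their span, which gives (iii).

Under (iii), $X=\sum_i(\partial\phi/\partial\mu_i)y_i$ and $\nabla_ay_i=0$. Hence (i) holds on a dense set, and so everywhere. ∎

Statistics such as the $Y_i$, in whose directions the model is an exponential family, also appear in the finite-sample theory of minimum variance unbiased estimation. See Kagan and Palamodov (1967) and Kagan and Malinovsky (2015).

## 3. STOCHASTIC EXPANSIONS OF ARBITRARY ORDER

### 3.1 Formal series

A *term of degree $d$* is a finite sum of products of $d$ fields, regarded at each $u$ as an element of the $d$-th symmetric tensor power of $H_u$. A term of degree zero is a smooth function of $u$. The product of $\varepsilon^j$ and a term of degree $d$ is given the *grade* $2j+d$.

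Let $\mathcal P$ be the algebra of formal series $\sum_{j,d\ge0}\varepsilon^jt_{jd}$, where $t_{jd}$ has degree $d$. Let $\mathcal P_p$ be the ideal of series having only grades $\ge p$, and let $t^{(p)}$ be the part of $t$ with grades $\le p$. Finite series are called polynomials.

Let $\iota_a$ be the derivation which annihilates functions of $u$ and satisfies $\iota_ay=\langle y,s_a\rangle$ for fields $y$. Extend $\nabla_a$ by the Leibniz rule, letting it act on functions of $u$ as the partial derivative. This extension is well defined. To see this, represent a term of degree $d$ by a symmetric function of $x_1,\ldots,x_d$. Then $\nabla_a$ is differentiation followed by centering in each variable. A function smooth in $u$ which vanishes almost everywhere for each $u$ vanishes for all $u$ outside a single null set, and so does its derivative.

In accordance with (2.1), put $\partial_a=\nabla_a-\iota_a$ on $\mathcal P$. These derivations commute and lower the grade by at most one.

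A polynomial $t$ defines a random function $t(u)$, obtained by putting $\varepsilon=1/N$ and replacing each factor $y$ by the sample mean $\bar y=N^{-1}\sum_iy(x_i,u)$. Under this substitution $\partial_a$ becomes ordinary differentiation at a fixed sample. By the Marcinkiewicz–Zygmund and Hölder inequalities, a polynomial $t\in\mathcal P_p$ satisfies

$$t(u)=O(\varepsilon^{p/2})\quad\text{in every moment norm under }u. \tag{3.1}$$

The expectation of a term of degree $d$ is a polynomial in $\varepsilon$ with smooth coefficients, divisible by $\varepsilon^{\lceil d/2\rceil}$. Hence every $t\in\mathcal P$ has a formal expectation $\mathbf Et\in C^\infty(U)[[\varepsilon]]$.

We say that a sequence of statistics $T$ *has the expansion* $t$ if $T-t^{(p)}(u)=O(\varepsilon^{(p+1)/2})$ in $L^2$ under $u$, for every $p$. In that case $\mathbf Et$ is the asymptotic series of $E_uT$.

Let $\mathcal N\subset\mathcal P$ consist of the series involving only normal fields. Since $H_u=T_u\oplus T_u^\perp$, every element of $\mathcal P$ is uniquely a power series in $s_1,\ldots,s_m$ with coefficients in $\mathcal N$. In this representation $\iota_a=g_{ab}\,\partial/\partial s_b$. We write $(s)$ for the ideal generated by the $s_a$, and $\pi:\mathcal P\to\mathcal N$ for the homomorphism which sets them equal to zero.

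### 3.2 Expansion of the m.l.e. and bias correction

The observed information $J_{ab}=-\partial_as_b=g_{ab}-\nabla_as_b$ has an inverse matrix $J^{ab}$ over $\mathcal P$. Put $D^a=-J^{ab}\partial_b$, so that $D^as_b$ is the Kronecker delta. The commutator $[D^a,D^b]$ is a linear combination of the $D^c$ which annihilates all the $s_c$, and so it is zero. Define

$$\Lambda t=\sum_\alpha\frac{(-s)^\alpha}{\alpha!}D^\alpha t . \tag{3.2}$$

This construction is known in differential algebra as the Dixmier map. The sum converges grade by grade. Applying $D^a$ makes it telescope, so that

$$\partial_a\Lambda t=0,\qquad\pi\Lambda t=\pi t. \tag{3.3}$$

These two properties characterize $\Lambda t$. For if $\partial_at'=0$ for all $a$, the lowest-grade part of $t'$ is annihilated by every $\iota_a$ and so lies in $\mathcal N$. It must vanish if also $\pi t'=0$.

Write $[z]_N=z$ if $|z|\le N$, and $[z]_N=0$ otherwise.

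**Lemma 3.1.** *For a polynomial $t$, the statistic $[t(\hat u)]_N$ has the expansion $\Lambda t$.*

**Proof.** Given $p$, take $p'\ge2p+2$ larger than all the grades occurring in $t$, and put $\lambda=(\Lambda t)^{(p')}$. By (3.3), $\lambda-t\in(s)$ and $\partial_a\lambda\in\mathcal P_{p'}$. Thus $t(\hat u)=\lambda(\hat u)$ on the event $\Omega$ where the two properties in A3 hold.

For any field $y$, the supremum of $|\bar y|$ over the ball of radius $N^{-1/4}$ about $u$ is $O(N^{-1/4})$ in every moment norm, by A1 and the mean value theorem. Applying the mean value theorem to $\lambda$, we get
$$\{t(\hat u)-\lambda(u)\}1_\Omega=O(N^{-p'/4})$$
in every moment norm.

In particular, $t(\hat u)1_\Omega$ has bounded moments of all orders. The event that $\Omega$ fails or $|t(\hat u)|>N$ therefore has probability $O(\varepsilon^\infty)$. Its contribution is negligible, because $|[t(\hat u)]_N|\le N$ and $\lambda(u)$ has a bounded fourth moment. Finally apply (3.1) to $\lambda-(\Lambda t)^{(p)}$. ∎

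The map $h\mapsto\mathbf E\Lambda h$ on $C^\infty(U)[[\varepsilon]]$ is linear, commutes with multiplication by $\varepsilon$, and is the identity modulo $\varepsilon$. It is therefore bijective. Given a smooth function $f$, we obtain unique smooth functions $f_0=f,f_1,f_2,\ldots$ such that

$$F=\sum_{j\ge0}\varepsilon^j\Lambda f_j\quad\text{satisfies}\quad\mathbf EF=f .$$

They are the successive bias corrections: $-f_j$ is the coefficient of $N^{-j}$ in the bias that remains after the first $j-1$ corrections. For $N\ge2$, define the *bias-corrected m.l.e.* by

$$\hat f^*=\sum_{j\ge0}N^{-j}[f_j(\hat u)]_N . \tag{3.4}$$

The terms with $j>p$ sum to at most $2N^{-p}$ in absolute value. Hence the series converges, $\hat f^*$ has the expansion $F$, and its bias is $O(\varepsilon^\infty)$.

### 3.3 Decomposition of a series

Introduce the commuting operators
$$\delta_a=s_a+\varepsilon\partial_a,$$
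each of which raises the grade by at least one. If $Q=\prod_iq(x_i,u)$, then $Q\,\delta_at=\varepsilon\,\partial_a(Qt)$ for every polynomial $t$. This identity will permit integration by parts in $u$.

**Lemma 3.2.** *Every $t\in\mathcal P$ has a unique decomposition*
$$t=r+\delta_ar^a+\delta_a\delta_br^{ab}+\cdots \tag{3.5}$$
*with symmetric coefficients in $\mathcal N$. Modulo $\varepsilon$, these are the coefficients of $t$ as a power series in the $s_a$.*

**Proof.** Let $\Phi$ send $r+s_ar^a+s_as_br^{ab}+\cdots$ to the right side of (3.5). This linear map does not lower grades, commutes with multiplication by $\varepsilon$, and is the identity modulo $\varepsilon$. Its inverse is $\sum_{i\ge0}(I-\Phi)^i$, which has the same three properties. ∎

Write each coefficient as $r^{a\cdots b}=c^{a\cdots b}+\rho^{a\cdots b}$, where $c^{a\cdots b}$ is its part of degree zero. The $c$'s contribute linear combinations of the Bhattacharyya functions $Q^{-1}\partial^\alpha Q$. We call the $\rho$'s the *residual coefficients* of $t$. They lie in $\mathcal N\cap\mathcal P_1$. All these constructions commute with restriction to open subsets of $U$.

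**Lemma 3.3.** *If $h$ is flat, all the residual coefficients of $\Lambda h$ vanish.*

**Proof.** By continuity it suffices to work in a neighborhood as in Theorem 2.1(iii). Since $\partial_ay_i=-\partial_a\mu_i$, the Taylor series $\sum_\alpha\phi^{(\alpha)}(\mu)y^\alpha/\alpha!$ is annihilated by every $\partial_a$. Its image under $\pi$ is $h$, so it equals $\Lambda h$.

Let $\mathcal B$ be the space of series whose residual coefficients vanish. It contains the smooth functions, and is closed under the $\delta_a$, multiplication by $\varepsilon$, and sums converging grade by grade. Let $P$ be a polynomial of degree at most $d$ in the $y_i$ with smooth coefficients. Writing $y_i=y_i^as_a$, we have
$$y_iP=\delta_a(y_i^aP)-\varepsilon\,\partial_a(y_i^aP).$$
Both $y_i^aP$ and $\partial_a(y_i^aP)$ are again such polynomials of degree at most $d$. By induction on $d$, all these polynomials lie in $\mathcal B$. Hence so does $\Lambda h$. ∎

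For a function which is not flat, the curvatures give the leading residual coefficients.

**Lemma 3.4.** *Let $\rho,\rho^a,\rho^{ab}$ be the first residual coefficients of $\Lambda h$, where $h$ is a smooth function.*

(i) *$\rho$ is divisible by $\varepsilon$, and*
$$\rho\equiv-\frac\varepsilon2\{(\nabla_aK^a)^\perp-\Gamma^a_{ab}K^b\}\pmod{\mathcal P_4},\qquad\rho^a\equiv K^a\pmod{\mathcal P_2}.$$

(ii) *If all $K_a$ vanish identically, then $\rho$ is divisible by $\varepsilon^2$, $\rho^a$ is divisible by $\varepsilon$, and*
$$\rho^{ab}\equiv\tfrac12K^{ab}\pmod{\mathcal P_2}.$$

**Proof.** Put $W^a=J^{ab}\partial_bh$. By (3.2), $\Lambda h=h+s_aV^a$ with $V^a\equiv W^a-\frac12s_bD^bW^a$ modulo $(s)^2$. Since $J_{ab}D^b=-\partial_a$, we have $\pi\partial_aV^a=\frac12\pi\partial_aW^a$. Now
$$\Lambda h=h+\delta_aV^a-\varepsilon\,\partial_aV^a,$$
and $\delta_aV^a$ contributes nothing to the first coefficient in (3.5). Lemma 3.2 gives

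$$r\equiv h-\frac\varepsilon2\,\pi\partial_aW^a\pmod{\varepsilon^2},\qquad r^a\equiv\pi W^a\pmod\varepsilon . \tag{3.6}$$

From $J_{bc}X^c=\partial_bh-K_b-\Gamma^e_{bc}X^cs_e$ we obtain
$$W^a=X^a+J^{ab}K_b+J^{ab}\Gamma^e_{bc}X^cs_e .$$
Consequently

$$\pi W^a=X^a+\pi(J^{ab})K_b,\qquad\pi\partial_aW^a=\partial_aX^a-\Gamma^b_{bc}X^c+\pi\partial_a(J^{ab}K_b). \tag{3.7}$$

We have $J^{ab}K_b\equiv K^a+g^{ac}(\nabla_cs_e)K^e$ modulo $\mathcal P_3$, and $\iota_aK^e=0$. Hence
$$\partial_a(J^{ab}K_b)\equiv\nabla_aK^a-\Gamma^c_{ce}K^e\pmod{\mathcal P_2}.$$
Together with (3.6) and (3.7), this proves (i).

If $K_a$ vanishes identically, both expressions in (3.7) have degree zero. The divisibility statements of (ii) then follow from (3.6).

To find $\rho^{ab}$, note that $\Lambda h$ does not involve $\varepsilon$, and let $t_d$ be its term of degree $d$. By (3.3), $\iota_at_{d+1}=\nabla_at_d$ and $\pi t_{d+1}=0$. Thus $t_1=X$ and, since $\nabla_aX$ is tangent, $t_2=\frac12A^{bc}s_bs_c$. The part of $\iota_at_3=\nabla_at_2$ containing a normal factor is $A^{bc}s_bH_{ac}$. Therefore
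$$\pi\,\iota_e\iota_at_3=g_{eb}A^{bc}H_{ac}=(\nabla_a\nabla_eX)^\perp=K_{ae}.$$
So the coefficient of $s_as_b$ in $t_3$ is $\frac12K^{ab}$, and Lemma 3.2 completes the proof. ∎

## 4. HIGHEST ATTAINABLE ORDER OF EFFICIENCY

### 4.1 Existence and optimality theorems

An *estimator* of $f$ is any sequence $T=T_N(x_1,\ldots,x_N)$ of real statistics such that $E_uT_N^2$ is locally bounded in $u$ for each $N$. No smoothness or asymptotic expansion is assumed.

Such estimators can be superefficient at individual points, so we compare local averages. A *weight* is a function $w=\chi^4$, where $\chi$ is smooth with compact support in $U$. Its first and second derivatives are bounded by a constant multiple of $\sqrt w$. Put

$$(G,G')_w=\int w(u)E_u[GG']\,du,\qquad\|G\|_w^2=(G,G)_w,\qquad R_w(T)=\|T-f(u)\|_w^2 .$$

An estimator $T$ is *$r$-th order efficient* if its bias is $o(N^{-(r-1)/2})$ and

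$$\liminf_{N\to\infty}N^{(r+1)/2}\{R_w(T')-R_w(T)\}\ge0 \tag{4.1}$$

for every weight $w$ and every estimator $T'$ with bias $o(N^{-(r-1)/2})$.

This agrees with the usual comparison of coefficients. Suppose that the two mean square errors have locally uniform expansions with continuous coefficients, and that $g_1,\ldots,g_{r-1}$ coincide. Then (4.1) holds for all $w$ exactly when $g_r$ is nowhere larger for $T$ than for $T'$.

Let $k$ be the least integer for which the function $f_k$ in (3.4) is not flat. We define the *index* of $f$ by

$$\kappa(f)=\begin{cases}k+1,&\text{if some }K_a(f_k)\text{ is not identically zero},\\ k+2,&\text{if all }K_a(f_k)\text{ are identically zero},\\ \infty,&\text{if every }f_j\text{ is flat}.\end{cases} \tag{4.2}$$

**Theorem 4.1.** *Assume A1–A3. For a smooth function $f$ and an integer $r\ge1$, the following are equivalent.*

(i) *There exists an $r$-th order efficient estimator of $f$.*

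(ii) *The bias-corrected m.l.e. $\hat f^*$ is $r$-th order efficient.*

(iii) *$r\le4\kappa(f)$.*

We next describe what happens at the first order where efficiency fails. Suppose that $\kappa=\kappa(f)$ is finite. Decompose $F-f$ as in Lemma 3.2, and write the result as

$$F-f=(c+\delta_ac^a+\delta_a\delta_bc^{ab}+\cdots)+\rho+\delta_a\rho^a+\delta_a\delta_b\sigma^{ab}, \tag{4.3}$$

where $\sigma^{ab}=\rho^{ab}+\delta_e\rho^{abe}+\cdots$. The coefficient $c$ is divisible by $\varepsilon$, because $\pi F\equiv f$ modulo $\varepsilon$.

We claim that there are normal fields $n$, $n^a$ and $n^{ab}=n^{ba}$ such that

$$\rho\equiv\varepsilon^\kappa n,\qquad\varepsilon\rho^a\equiv\varepsilon^\kappa n^a,\qquad\varepsilon^2\sigma^{ab}\equiv\varepsilon^\kappa n^{ab}\pmod{\mathcal P_{2\kappa+2}}. \tag{4.4}$$

By Lemma 3.3, only the summands $\varepsilon^j\Lambda f_j$ with $j\ge k$ contribute to the residual coefficients. By Lemma 3.4(i), such a summand contributes to $\rho$, $\varepsilon\rho^a$ and $\varepsilon^2\rho^{ab}$ multiples of $\varepsilon^{j+1}$, $\varepsilon^{j+1}$ and $\varepsilon^{j+2}$, respectively. When $\kappa=k+2$, Lemma 3.4(ii) shows that all three contributions of $j=k$ are multiples of $\varepsilon^{k+2}$. In either case, each of the three series is $\varepsilon^\kappa$ times an element of $\mathcal N\cap\mathcal P_1$. Moreover $\varepsilon^2(\sigma^{ab}-\rho^{ab})\in\mathcal P_{2k+6}\subset\mathcal P_{2\kappa+2}$. This proves (4.4).

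The same lemma gives

$$n^a=K^a(f_k),\ \ n^{ab}=0\ \ \text{ if }\kappa=k+1;\qquad n^{ab}=\tfrac12K^{ab}(f_k)\ \ \text{ if }\kappa=k+2. \tag{4.5}$$

In particular, the fields $n^a$ and $n^{ab}$ do not all vanish identically. On the set $\{w>0\}$ define

$$\nu_w=n-\frac{\partial_aw}{w}\,n^a+\frac{\partial_a\partial_bw}{w}\,n^{ab},\qquad L(w)=\int w\,|\nu_w|^2\,du<\infty .$$

**Theorem 4.2.** *Assume A1–A3, and let $\kappa=\kappa(f)$ be finite. For every weight $w$ and every estimator $T$ with bias $o(N^{-2\kappa})$,*

$$R_w(T)-R_w(\hat f^*)=\{1+o(1)\}\,\big\|T-\hat f^*+N^{-\kappa}\bar\nu_w\big\|_w^2-N^{-2\kappa-1}\{L(w)+o(1)\}. \tag{4.6}$$

*For every normal field $z$ there is an estimator $\hat f_z$ with bias $O(\varepsilon^\infty)$ such that, for every weight $w$,*

$$\lim_{N\to\infty} N^{2\kappa+1}\{R_w(\hat f_z)-R_w(\hat f^*)\}=\int w\,|z-\nu_w|^2du-L(w). \tag{4.7}$$

*The infimum of (4.7) over $z$ is $-L(w)$. Thus $L(w)$ is the sharp constant for the gain over $\hat f^*$.*

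The squared distance in (4.6) takes the place, for an arbitrary estimator, of the mixture curvature term in (1.1). Uniform optimality fails because the point from which this distance is measured depends on $w$.

The case closest to (1.1) can be stated without the index.

**Theorem 4.3.** *Assume A1–A3. For every smooth $f$, the estimator $\hat f^*$ is fourth-order efficient. If the exponential curvature of $M$ vanishes identically, it is efficient of every order. Otherwise some component of $u$ has no fifth-order efficient estimator. Whenever $K^a=K^a(f)$ is not identically zero, the sharp constant for the gain at order $N^{-3}$ is*

$$L(w)=\int w\,\Big|\tfrac12(\nabla_aK^a)^\perp-\tfrac12\Gamma^a_{ab}K^b+K^a\partial_a\log w\Big|^2du . \tag{4.8}$$

### 4.2 Proofs of the theorems

For a statistic $G$ with locally bounded second moment, put $b(G)=\sup_{u\in\operatorname{supp}w}|E_uG|$.

**Lemma 4.4.** *With constants independent of $G$,*

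$$(\hat f^*-f,G)_w=\varepsilon^\kappa(\bar\nu_w,G)_w+O(\varepsilon^{\kappa+1}\|G\|_w)+O(\varepsilon\,b(G)). \tag{4.9}$$

*If $\kappa(f)=\infty$, this holds with $\nu_w=0$ and any positive integer in place of $\kappa$.*

**Proof.** When $\kappa(f)=\infty$, all residual coefficients vanish by Lemma 3.3, so (4.3) and (4.4) hold with zero fields and any $\kappa$. We can therefore treat both cases together.

Let $t$ be a polynomial and $\varphi$ a smooth function with compact support. Since $Q\,\delta_at=\varepsilon\,\partial_a(Qt)$ and $G$ does not depend on $u$, integration by parts at a fixed sample gives

$$\int\varphi\,E_u[G\,\delta_at]\,du=-\varepsilon\int(\partial_a\varphi)\,E_u[Gt]\,du . \tag{4.10}$$

Fubini's theorem applies by the Cauchy–Schwarz inequality.

In (4.3), truncate $\rho$, $\rho^a$, $\sigma^{ab}$ and all the $c$'s at grade $2\kappa+1$, and omit the $c$'s with more than $2\kappa+1$ indices. The resulting polynomial differs from $\hat f^*-f$ by $O(\varepsilon^{\kappa+1})$ in $L^2$. This difference contributes $O(\varepsilon^{\kappa+1}\|G\|_w)$.

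Now use (4.10) to move all the displayed operators $\delta_a$ onto $w$. The $c$'s are not random, and each is accompanied by at least one factor $\varepsilon$. Their total contribution is $O(\varepsilon\,b(G))$. The remaining terms give
$$\int E_u\big[G\{w\rho-\varepsilon(\partial_aw)\rho^a+\varepsilon^2(\partial_a\partial_bw)\sigma^{ab}\}\big]\,du .$$
By (4.4), (3.1) and the bounds on the derivatives of $w$, the expression in braces is $\varepsilon^\kappa w\,\bar\nu_w+O(\varepsilon^{\kappa+1}\sqrt w)$ in $L^2$. The Cauchy–Schwarz inequality yields (4.9). ∎

**Proof of Theorem 4.2.** For any estimator $T$, put $G=T-\hat f^*$. Then

$$R_w(T)-R_w(\hat f^*)=\|G\|_w^2+2(\hat f^*-f,G)_w . \tag{4.11}$$

Let $S=\|G+\varepsilon^\kappa\bar\nu_w\|_w$. We have $\|\bar\nu_w\|_w^2=\varepsilon L(w)$, so that $\|G\|_w\le S+O(\varepsilon^{\kappa+1/2})$. The bias assumption gives $b(G)=o(\varepsilon^{2\kappa})$. By Lemma 4.4, the right side of (4.11) equals
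$$S^2-\varepsilon^{2\kappa+1}L(w)+O(\varepsilon^{\kappa+1}S)+o(\varepsilon^{2\kappa+1}).$$
Since $2\varepsilon^{\kappa+1}S\le\varepsilon^{1/2}S^2+\varepsilon^{2\kappa+3/2}$, this proves (4.6).

Let $z$ be a normal field. Then $\partial_az=\nabla_az$ has grade one, so $\Lambda z\equiv z$ modulo $\mathcal P_2$ by (3.2). Since $\mathbf E\Lambda z$ is divisible by $\varepsilon$, there is a series $h=\sum_{j\ge1}\varepsilon^jh_j$ with $\mathbf E\Lambda h=\mathbf E\Lambda z$. Put

$$Z=[\bar z(\hat u)]_N-\sum_{j\ge1}N^{-j}[h_j(\hat u)]_N,\qquad\hat f_z=\hat f^*-N^{-\kappa}Z .$$

By Lemma 3.1, $E_uZ=O(\varepsilon^\infty)$ and $Z=\bar z(u)+O(\varepsilon)$ in $L^2$. Substitution in (4.6) gives (4.7).

Finally take $z=\zeta\nu_w$, where $0\le\zeta\le1$ is smooth with compact support in $\{w>0\}$. As $\zeta$ increases to one on this set, the integral in (4.7) tends to zero by dominated convergence. ∎

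**Proof of Theorem 4.1.** Clearly (ii) implies (i).

Assume (iii). If the index is infinite, let $\kappa$ denote any integer with $4\kappa\ge r$. For an estimator $T$ with bias $o(\varepsilon^{(r-1)/2})$, formulas (4.9) and (4.11) give
$$R_w(T)-R_w(\hat f^*)\ge\|G\|_w^2-C\varepsilon^{\kappa+1/2}\|G\|_w-C\varepsilon\,b(G)\ge-\tfrac14C^2\varepsilon^{2\kappa+1}-o(\varepsilon^{(r+1)/2}).$$
Since $(r+1)/2<2\kappa+1$, this proves (ii).

Suppose finally that $T$ is $r$-th order efficient with $r\ge4\kappa+1$. Its bias is $o(\varepsilon^{2\kappa})$. Comparing it with each $\hat f_z$ and taking the infimum over $z$, we find
$$\limsup_{N\to\infty}N^{2\kappa+1}\{R_w(T)-R_w(\hat f^*)\}\le-L(w).$$
By (4.6), it follows that
$$\|T-\hat f^*+\varepsilon^\kappa\bar\nu_w\|_w^2=o(\varepsilon^{2\kappa+1})$$
for every weight $w$. For two weights $w$ and $w'$, the triangle inequality gives
$$\int\min(w,w')\,|\nu_w-\nu_{w'}|^2\,du=0 .$$

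Fix $u_0\in U$ and a vector $\xi$. Take $w=1$ near $u_0$ and $w'=w\exp(\xi_au^a)$. By continuity,
$$-\xi_an^a+\xi_a\xi_bn^{ab}=0\quad\text{at }u_0 .$$
Since $\xi$ and $u_0$ are arbitrary, all $n^a$ and $n^{ab}$ vanish identically. This contradicts (4.5), so (i) implies (iii). ∎

**Proof of Theorem 4.3.** The index is always at least one. If $H_{ab}$ vanishes identically, every function is flat and has infinite index. Otherwise $K_a(u^c)=H_{ab}g^{bc}$ is not identically zero for some $a$ and $c$, and then $\kappa(u^c)=1$. Theorem 4.1 gives the first three assertions. Formula (4.8) follows from (4.4), (4.5) and Lemma 3.4(i) with $k=0$. ∎

### 4.3 Examples

**Nonlinear regression.** Let one observation consist of three independent normal variables $x_0,x_1,x_2$ with means $\mu,\beta,\beta^2$ and common unknown variance $v$. This is a $(4,3)$-curved exponential family. Let $y_0,y_1,y_2$ be the deviations from the means. The tangent space is spanned by

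$$\operatorname{grad}\mu=y_0,\qquad\operatorname{grad}\beta=\frac{y_1+2\beta y_2}{1+4\beta^2},\qquad\operatorname{grad}v=\frac{y_0^2+y_1^2+y_2^2}{3}-v,$$

so that $y_2^\perp\ne0$.

For $f=\beta$ we have $K_\beta=2y_2^\perp/(1+4\beta^2)\ne0$.

For $f=v$, the covariant derivatives of the gradient with respect to $\mu,\beta,v$ are $-\frac23y_0$, $-\frac23(y_1+2\beta y_2)$ and $0$. All three are tangent, whereas $K_{\beta\beta}=-\frac43y_2^\perp\ne0$.

Every function of $\mu$ is flat by Theorem 2.1, and the likelihood equation gives $\hat\mu=\bar x_0$. For $f=\mu$ no bias correction is needed. For $f=\mu^2$, the identity $E\bar x_0^2=\mu^2+v/N$ gives $f_1=-v$. We obtain the following values.

| Function $f$ | $\beta$ | $v$ | $\mu^2$ | $\mu$ |
|---|---|---|---|---|
| Index $\kappa(f)$ | 1 | 2 | 3 | $\infty$ |
| Highest order of efficiency | 4 | 8 | 12 | $\infty$ |

The case of $\mu^2$ shows that flatness of $f$ alone does not ensure efficiency of every order.

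**Every multiple of four occurs.** Fix $k\ge0$. On the sample space $\{0,1,\ldots,k+2\}$, consider the curved exponential family

$$q(x;\theta_1,\ldots,\theta_k,\tau)\ \propto\ \exp\{\theta_1x+\cdots+\theta_kx^k+\tau x^{k+1}+\tau^2x^{k+2}\}.$$

Let $\mu_i=E[x^i]$, let $m_i$ be the corresponding sample moment, and take $f=\mu_1^{k+1}$. For $i\le k$ the function $x^i-\mu_i$ is a score. Hence polynomials in $\mu_1,\ldots,\mu_k$ are flat, and the likelihood equation gives $\mu_i(\hat u)=m_i$.

By Newton's identities, the sum over distinct indices satisfies

$$N^{-k-1}\sum_{\text{distinct}}x_{i_1}\cdots x_{i_{k+1}}=P(m_1,\ldots,m_k,\varepsilon)+(-1)^kk!\,\varepsilon^km_{k+1}$$

for a polynomial $P$. Its expectation is $f\prod_{i=1}^k(1-i\varepsilon)$. Replacing every $m_i$ by $\mu_i(\hat u)$ changes the expectation by $O(\varepsilon^{k+1})$, because $\mu_{k+1}(\hat u)$ has bias $O(\varepsilon)$.

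Divide by the product and expand in $\varepsilon$. The uniqueness of the bias corrections shows that $f_0,\ldots,f_{k-1}$ and $f_k-(-1)^kk!\,\mu_{k+1}$ are polynomials in $\mu_1,\ldots,\mu_k$, and so are flat. At $\tau=0$ we have $\operatorname{grad}\mu_{k+1}=s_\tau$, and therefore
$$K_\tau(\mu_{k+1})=H_{\tau\tau}=2(x^{k+2}-\mu_{k+2})^\perp\ne0 .$$
Thus $\kappa(f)=k+1$, and the highest order of efficiency is exactly $4k+4$.
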